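\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,bm}

\newcommand{\vbeta}{\bm\beta}
\newcommand{\vtheta}{\bm\theta}
\newcommand{\vSigma}{\bm\Sigma}
\newcommand{\vmu}{\bm\mu}
\newcommand{\vb}{\bm b}
\newcommand{\vc}{\bm c}
\newcommand{\vd}{\bm d}
\newcommand{\vg}{\bm g}
\newcommand{\vh}{\bm h}
\newcommand{\vu}{\bm u}
\newcommand{\vv}{\bm v}
\newcommand{\vx}{\bm x}
\newcommand{\tx}{\tilde{\bm x}}
\newcommand{\tu}{\tilde{\bm u}}
\newcommand{\vE}{\bm E}
\newcommand{\vG}{\bm G}
\newcommand{\vI}{\bm I}
\newcommand{\vU}{\bm U}
\newcommand{\vV}{\bm V}
\newcommand{\vZ}{\bm Z}
\newcommand{\vz}{\bm 0}
\newcommand{\T}{\mathsf T}
\newcommand{\Ex}{\mathbb E}
\newcommand{\drow}{\stackrel{d}{\longrightarrow}}
\newcommand{\prow}{\stackrel{p}{\longrightarrow}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diag}{diag}

\begin{document}

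\title{A short proof of asymptotic normality for subsampled composite quantile regression with distributed data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For composite quantile regression with data held at several sites, we give a short proof of the asymptotic normality theorem of Yuan, Zhou and Wang for the subsample estimator. The proof uses Chebyshev's inequality, the central limit theorem for bounded summands, and the subgradient inequality at one point. The theorem as printed omits a Lindeberg condition on the covariates, and a counterexample shows that it is false without it. We prove that, under the printed assumptions, this condition is also necessary. The short proof therefore covers every case in which the printed statement is true.
\end{abstract}

\section{Introduction}

When a dataset is too large to be fitted directly, or is spread over many machines, one can fit the model to a small weighted subsample. The sampling probabilities are usually chosen to make the asymptotic covariance of the estimator small. The whole method thus rests on a central limit theorem for general, data-dependent probabilities.

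Wang et al.\ (2018) \cite{WZM} developed this approach for logistic regression. Wang and Ma (2021) \cite{WM} treated quantile regression, and Ai et al.\ (2021) \cite{Ai} studied a Poisson sampling version. For the composite quantile regression (CQR) of Zou and Yuan (2008) \cite{ZY}, subsampling was investigated by Shao and Wang (2022) \cite{SW}, Yuan et al.\ (2022) \cite{YLDL} and Jin et al.\ (2023) \cite{JLM}. Yuan, Zhou and Wang (2023) \cite{YZW} considered CQR with distributed data. Their main result, Theorem 1 of \cite{YZW}, is the subject of this paper.

The proof in \cite{YZW} has the same plan as that in \cite{WM}. It splits the loss into a linear term and an integral remainder by the identity of Knight (1998) \cite{Kn}. It analyzes each part under both sources of randomness, and then appeals to convexity to pass to the minimizer. That appeal stands for two further results, found in Pollard (1991) \cite{Po} and Hjort and Pollard (1993) \cite{HP}: pointwise convergence of convex functions is locally uniform, and uniform approximation controls minimizers. Recent work on convex M-estimation, such as Brunel (2025) \cite{Bru}, also passes through uniform convergence. Another classical route linearizes the score uniformly and uses its monotonicity; see Jure\v{c}kov\'a (1977) \cite{Ju}, Brown (1985) \cite{Bro} and Ritov (1987) \cite{Ri}.

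We also work with the score, but we need no uniform approximation. As in Minty (1962) \cite{Mi}, we test optimality with the score at a point other than the minimizer. One test point is enough. We round it to a lattice, which is Le Cam's discretization device (see \cite[Section 5.7]{vdV}), so that a pointwise expansion applies to it. From \cite{WM,YZW} we keep the conditioning on the full data and the bound on a variance by the largest summand times a first moment.

This has three benefits. First, Knight's identity, its remainder and both convexity results are removed, and no separate proof of consistency takes their place. Second, one elementary variance bound handles the fluctuation of the full-data score at every parameter value. The condition $\max\|\vx_{ik}\|=o(n^{1/2})$ and the bound on $\sum(1+\|\vx_{ik}\|)^2/(n^2\pi_{ik})$, both used in \cite{YZW}, are not needed. Third, the proof shows exactly what is required of the covariates. The statement in \cite{YZW} is false as printed, because it lacks the condition (A.3) below. We show that (A.3) follows from the printed assumptions and conclusion together, so adding it discards no true case.

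Section 2 describes the estimator and states the theorems. Section 3 gives the counterexample, and Section 4 concludes. The Appendix contains the proofs.

\section{Methods}

\subsection{Model and notation}

Site $k$ holds $n_k$ observations, and $n=\sum_{k=1}^K n_k$. The full data $D_n$ follow the model
\[
y_{ik}=\vx_{ik}^\T\vbeta_0+\varepsilon_{ik},\qquad i=1,\dots,n_k,\quad k=1,\dots,K.
\]
The covariates $\vx_{ik}\in\mathbb R^p$ are nonrandom. The errors are independent, with common distribution function $F$ and density $f$. Fix levels $0<\tau_1<\dots<\tau_M<1$ and put $b_{0m}=\inf\{s:F(s)\ge\tau_m\}$, so that $F(b_{0m})=\tau_m$. The parameter is $\vtheta=(\vbeta^\T,\vb^\T)^\T$, with true value $\vtheta_0=(\vbeta_0^\T,b_{01},\dots,b_{0M})^\T$. The integers $p$ and $M$ are fixed, while $K$, the $n_k$ and the covariates may vary with $n$.

Write $\rho_\tau(s)=s\{\tau-I(s<0)\}$ and $\vv^{\otimes2}=\vv\vv^\T$. Let $\tx_{ik,m}=(\vx_{ik}^\T,\bm e_m^\T)^\T$, where $\bm e_m$ is the $m$th coordinate vector of $\mathbb R^M$. The symbol $\sum_{i,k}$ denotes a sum over all $n$ observations.

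\subsection{Subsampling algorithm and asymptotic properties}

\noindent\textbf{Algorithm 1} (Yuan, Zhou and Wang \cite{YZW}).
\begin{itemize}
\item Sampling: Split the subsample size $r$ into positive integers $r_1,\dots,r_K$, and choose probabilities $\pi_{ik}>0$ with $\sum_i\pi_{ik}=1$ for each $k$. Both choices may depend on $D_n$. At site $k$ make $r_k$ draws with replacement, using these probabilities. All $r$ draws are independent given $D_n$. A star and the index $jk$ mark quantities that belong to the $j$th draw at site $k$.
\item Estimation: Let $\tilde\vtheta_s$ be any measurable minimizer of
\[
Q^*(\vtheta)=\frac1n\sum_{k=1}^K\frac r{r_k}\sum_{j=1}^{r_k}\frac1{\pi^*_{jk}}\sum_{m=1}^M\rho_{\tau_m}\bigl(y^*_{jk}-\vtheta^\T\tx^*_{jk,m}\bigr).
\]
\end{itemize}

All limits are taken as $n\to\infty$ and $r\to\infty$ with $r/n\to0$. Assumptions (A.1) and (A.2) are those of \cite{YZW}, and (A.3) is the missing condition.

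\medskip\noindent\textbf{(A.1)} The density $f$ is continuous, $0<f(b_{0m})<\infty$ for every $m$, $\max_{i,k}\|\vx_{ik}\|=o(n^{1/2})$, and for some positive definite $\vE$,
\[
\vE_n=\frac1n\sum_{i,k}\sum_{m=1}^M f(b_{0m})\,\tx_{ik,m}^{\otimes2}\longrightarrow\vE .
\]

\noindent\textbf{(A.2)} Put $\vg_{ik}=\sum_{m=1}^M\{I(\varepsilon_{ik}<b_{0m})-\tau_m\}\tx_{ik,m}$. For some positive definite $\vV$,
\[
\max_{i,k}\frac{\|\vx_{ik}\|+1}{r_k\pi_{ik}}=o_p\Bigl(\frac n{r^{1/2}}\Bigr),\qquad
\vV_\pi=\frac1{n^2}\sum_{i,k}\frac r{r_k\pi_{ik}}\,\vg_{ik}^{\otimes2}\prow\vV .
\]

\noindent\textbf{(A.3)} For every $\epsilon>0$,
\[
\frac1n\sum_{i,k}\|\vx_{ik}\|^2\,I\bigl(\|\vx_{ik}\|>\epsilon\sqrt r\bigr)\longrightarrow0 .
\]

\noindent\textbf{Theorem 1.} \emph{Assume (A.1)--(A.3), and let $\vSigma=\vE_n^{-1}\vV_\pi\vE_n^{-1}$. Then}
\begin{equation}\label{main}
\vSigma^{-1/2}\sqrt r\,(\tilde\vtheta_s-\vtheta_0)\drow N(\vz,\vI),
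\end{equation}
\emph{both conditionally on $D_n$ and unconditionally.}

\medskip
As in \cite{YZW}, conditional convergence means that the conditional distribution function converges in probability at each point. It implies unconditional convergence by the bounded convergence theorem.

The next theorem shows that nothing is lost by assuming (A.3). It plays no part in the proof of Theorem 1.

\medskip\noindent\textbf{Theorem 2.} \emph{Assume (A.1) and (A.2). If \eqref{main} holds, conditionally or unconditionally, then (A.3) holds.}

\medskip
Condition (A.3) is often automatic. It holds if $\max_{i,k}\|\vx_{ik}\|=o(r^{1/2})$, which for uniform subsampling follows from (A.2). It holds if $n^{-1}\sum_{i,k}\|\vx_{ik}\|^{2+\gamma}$ is bounded for some $\gamma>0$. By the strong law of large numbers, it also holds for almost every design when $K$ is fixed and each site has an i.i.d.\ sequence of covariates with finite variance. This includes all four simulation designs in \cite{YZW}.

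\subsection{Optimal subsampling strategy}

Since (A.3) involves neither $\pi_{ik}$ nor $r_k$, the L-optimal strategy in Theorem 2 of \cite{YZW} is unchanged. Indeed, the $n$ numbers $\lambda_{ik}=r_k\pi_{ik}/r$ sum to one, so the usual Cauchy--Schwarz argument gives
\[
\tr(\vV_\pi)=\frac1{n^2}\sum_{i,k}\frac{\|\vg_{ik}\|^2}{\lambda_{ik}}\ge\Bigl(\frac1n\sum_{i,k}\|\vg_{ik}\|\Bigr)^2,
\]
with equality exactly when $\lambda_{ik}\propto\|\vg_{ik}\|$. Apart from the rounding of $r_k$, this means $\pi_{ik}\propto\|\vg_{ik}\|$ within each site and $r_k\propto\sum_i\|\vg_{ik}\|$.

\section{A counterexample}

We show that (A.1) and (A.2) alone do not imply \eqref{main}, even for one site, a single sequence of covariates and the L-optimal probabilities. Take $K=p=M=1$, $\tau_1=1/2$, standard normal errors and $r=\lfloor n^{1/5}\rfloor$. Let
\[
x_i=\begin{cases}\sqrt{2j},& i=j^2\text{ for a positive integer }j,\\ (-1)^i,&\text{otherwise},\end{cases}
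\qquad \tx_i=(x_i,1)^\T,\qquad \pi_i=\frac{\|\tx_i\|}{S},
\]
where $S=\sum_{i\le n}\|\tx_i\|$. Over the square indices $i\le n$, the sum of $x_i^2$ is $n+o(n)$, while the sum of $\|\tx_i\|$ is only $O(n^{3/4})$. Hence $S/n\to\sqrt2$, and
\[
\vE_n\to f(0)\diag(2,1),\qquad
\vV_\pi=\frac S{4n^2}\sum_{i\le n}\frac{\tx_i^{\otimes2}}{\|\tx_i\|}\to\frac14\vI .
\]
Moreover, $\max_i|x_i|=O(n^{1/4})$ and $\max_i(|x_i|+1)/(r\pi_i)=O(n/r)$. So (A.1) and (A.2) hold, and $\vSigma\to\diag(1/4,1)/\{4f(0)^2\}$.

The probability that some square index is drawn is $O(rn^{-1/4})\to0$. Given that none is drawn, an event independent of the errors, Algorithm 1 is uniform subsampling from the remaining observations, whose covariates are $\pm1$. Theorem 1 applies to those observations, with limit matrices $f(0)\vI$ and $\vI/4$. Therefore $\sqrt r(\tilde\vtheta_s-\vtheta_0)\drow N(\vz,\vI/\{4f(0)^2\})$, and
\[
\vSigma^{-1/2}\sqrt r\,(\tilde\vtheta_s-\vtheta_0)\drow N\bigl(\vz,\diag(4,1)\bigr).
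\]
The asymptotic variance of the slope is four times the value asserted in \cite{YZW}. The cause is that $\vE_n$ counts information from observations that are almost never sampled.

The proof in \cite{YZW} breaks down where $\sqrt r\{F(b_{0m}+t/\sqrt r)-F(b_{0m})\}$ is replaced by $f(b_{0m})t$ for $t$ of the order of $\|\vx_{ik}\|$. That step needs control of the covariates on the scale $\sqrt r$, and (A.1) gives it only on the scale $\sqrt n$. As $K=M=1$, the example also applies to Theorem 1 in the arXiv version of \cite{WM}.

\section{Conclusion}

The limit law of the distributed CQR subsample estimator follows from a pointwise expansion of the score and one use of the subgradient inequality. The argument allows response-dependent probabilities, response-dependent allocation sizes and any number of sites. Under the assumptions of \cite{YZW}, the stated normal limit holds if and only if the covariates satisfy (A.3).

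\section*{Appendix}

\noindent\textbf{Proof of Theorem 1}

\medskip\noindent
We use the Lindeberg--Feller theorem \cite[Proposition 2.27]{vdV} in its bounded form: a sum of independent random vectors tends in law to $N(\vz,\vV)$ if its mean tends to $\vz$, its covariance tends to $\vV$, and the norms of its summands have a common bound that tends to $0$. Note also that a probability $P(A_n)$ tends to $0$ if and only if $P(A_n\mid D_n)\prow0$. So $o_p(1)$ has the same meaning with or without conditioning.

Put $a_{ik}=\|\vx_{ik}\|+1$ and $w_{ik}=\sqrt r/(nr_k\pi_{ik})$. The convergence of $\tr(\vE_n)$ and the first part of (A.2) give
\begin{equation}\label{basic}
\frac1n\sum_{i,k}a_{ik}^2=O(1),\qquad \delta_n=\max_{i,k}w_{ik}a_{ik}=o_p(1).
\end{equation}
Let $q_m(s)=\{F(b_{0m}+s)-\tau_m\}/s$, with $q_m(0)=f(b_{0m})$. This function is continuous and vanishes at $\pm\infty$, so it is bounded. Define the scores
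\[
\vg_{ik}(\vu)=\sum_{m=1}^M\Bigl\{I\Bigl(\varepsilon_{ik}<b_{0m}+\frac{\vu^\T\tx_{ik,m}}{\sqrt r}\Bigr)-\tau_m\Bigr\}\tx_{ik,m},\qquad
\vG^*(\vu)=\sum_{k=1}^K\sum_{j=1}^{r_k}w^*_{jk}\,\vg^*_{jk}(\vu).
\]
Then $\vg_{ik}(\vz)=\vg_{ik}$ and $\|\vg_{ik}(\vu)\|\le Ma_{ik}$. Averaging first over the draws and then over the errors gives
\begin{align}
\vG(\vu)&=\Ex\{\vG^*(\vu)\mid D_n\}=\frac{\sqrt r}n\sum_{i,k}\vg_{ik}(\vu),\nonumber\\
\vmu_n(\vu)&=\Ex\,\vG(\vu)=\frac1n\sum_{i,k}\sum_{m=1}^M q_m\Bigl(\frac{\vu^\T\tx_{ik,m}}{\sqrt r}\Bigr)\tx_{ik,m}^{\otimes2}\,\vu .\label{mean}
\end{align}
Since $\tau-I(s<0)$ is a subgradient of $\rho_\tau$ at $s$, the vector $\vG^*(\vu)$ is a subgradient of $\vu\mapsto Q^*(\vtheta_0+\vu/\sqrt r)$ at $\vu$. This function is minimized by $\tu=\sqrt r(\tilde\vtheta_s-\vtheta_0)$. Hence
\begin{equation}\label{sub}
\vG^*(\vu)^\T(\tu-\vu)\le0\qquad\text{for all }\vu .
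\end{equation}

\noindent\emph{Step 1: the score at a fixed point.} Fix $\vu$. By independence of the errors,
\begin{equation}\label{full}
\Ex\|\vG(\vu)-\vmu_n(\vu)\|^2\le\frac{M^2r}{n^2}\sum_{i,k}a_{ik}^2=O(r/n)\to0 .
\end{equation}
The increments $\vh_{ik}=\vg_{ik}(\vu)-\vg_{ik}(\vz)$ satisfy $\|\vh_{ik}\|\le Ma_{ik}$. Because the $q_m$ are bounded, they also satisfy $\Ex\|\vh_{ik}\|\le C\|\vu\|a_{ik}^2/\sqrt r$ for a constant $C$. By independence of the draws and \eqref{basic},
\[
\tr\cov\{\vG^*(\vu)-\vG^*(\vz)\mid D_n\}\le\sum_{i,k}r_k\pi_{ik}w_{ik}^2\|\vh_{ik}\|^2
\le M\delta_n\,\frac{\sqrt r}n\sum_{i,k}\|\vh_{ik}\|=o_p(1)\,O_p(1).
\]
Chebyshev's inequality gives $\vG^*(\vu)-\vG^*(\vz)=\vG(\vu)-\vG(\vz)+o_p(1)$. By \eqref{full} at $\vu$ and at $\vz$,
\begin{equation}\label{lin}
\vG^*(\vu)=\vG^*(\vz)+\vmu_n(\vu)+o_p(1).
\end{equation}

\noindent\emph{Step 2: the score at zero.} Given $D_n$, the vector $\vG^*(\vz)$ is a sum of independent terms of norm at most $M\delta_n=o_p(1)$. Its conditional mean $\vG(\vz)$ is $o_p(1)$ by \eqref{full}. Its conditional covariance is
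\[
\vV_\pi-\sum_{k=1}^K\frac1{r_k}\Bigl(\frac{\sqrt r}n\sum_{i=1}^{n_k}\vg_{ik}\Bigr)^{\otimes2}=\vV+o_p(1).
\]
Indeed, $r_k\ge1$ and the $\vg_{ik}$ are independent and centered, so the expected trace of the subtracted matrix obeys the bound in \eqref{full}. Every subsequence has a further subsequence along which these three limits hold almost surely, and there the central limit theorem applies. Hence
\begin{equation}\label{clt}
\vG^*(\vz)\drow N(\vz,\vV),\quad\text{conditionally on $D_n$ and unconditionally.}
\end{equation}

\noindent\emph{Step 3: one test point.} Replacing each $q_m(\cdot)$ in \eqref{mean} by $q_m(0)$ gives $\vE_n\vu$. The terms with $a_{ik}>\epsilon\sqrt r$ change by $o(1)$ in total, by (A.3) and the boundedness of $q_m$. By \eqref{basic}, the others change by at most a constant times $\max_m\sup_{|s|\le\epsilon\|\vu\|}|q_m(s)-q_m(0)|$, which tends to $0$ with $\epsilon$. Thus $\vmu_n(\vu)\to\vE\vu$. With $\vc=-\vE^{-1}\vG^*(\vz)=O_p(1)$, the expansion \eqref{lin} becomes
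\begin{equation}\label{point}
\vE^{-1}\vG^*(\vu)=\vu-\vc+o_p(1)\qquad\text{for each fixed }\vu .
\end{equation}

From here on, measure lengths and angles in the inner product $\langle\vu,\vv\rangle=\vu^\T\vE\vv$. Write $\tu=\vc+t\vd$, where $t\ge0$ and $\vd$ is a unit vector. Fix $\eta>0$ and a lattice that comes within $\eta$ of every point. Let $\vv$ be a lattice point nearest to $\vc+3\eta\vd$, with ties broken by a fixed rule. Since $\vc=O_p(1)$, the point $\vv$ lies in a fixed finite set with probability as close to one as we wish. So \eqref{point} also holds at $\vv$. With probability tending to one, therefore,
\[
\vE^{-1}\vG^*(\vv)\ \text{ is within $2\eta$ of }\ 3\eta\,\vd,
\qquad
\tu-\vv\ \text{ is within $\eta$ of }\ (t-3\eta)\,\vd .
\]
Suppose that this happens and that $t\ge5\eta$. As $2/3$ and $1/2$ are less than $\sin45^\circ$, both vectors are nonzero and make an angle of less than $45^\circ$ with $\vd$. Their inner product $\vG^*(\vv)^\T(\tu-\vv)$ is then positive, which contradicts \eqref{sub}. Hence $P(t\ge5\eta)\to0$ for every $\eta>0$, that is,
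\[
\sqrt r\,(\tilde\vtheta_s-\vtheta_0)=-\vE^{-1}\vG^*(\vz)+o_p(1).
\]
Since $\vSigma\prow\vE^{-1}\vV\vE^{-1}$, the theorem follows from \eqref{clt} and Slutsky's theorem. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem 2}

\medskip\noindent
We use the uniqueness part of the Main Theorem of McCann (1995) \cite{Mc}: if the gradients of two convex functions on a Euclidean space map an absolutely continuous probability measure to the same measure, then they agree almost everywhere with respect to the first measure.

Formulas \eqref{basic}--\eqref{clt} were proved without (A.3). It suffices to show that every subsequence has a further subsequence along which (A.3) holds, so we may pass to subsequences freely. By \eqref{main}, \eqref{clt} and tightness, we may assume that $(\tu,\vG^*(\vz))\drow(\vU,\vZ)$, where $\vU\sim N(\vz,\vE^{-1}\vV\vE^{-1})$ and $\vZ\sim N(\vz,\vV)$.

We first identify the limit of
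\[
\vmu_n(\vu)=\frac{\sqrt r}n\sum_{i,k}\sum_{m=1}^M\bigl\{F(b_{0m}+\vu^\T\tx_{ik,m}/\sqrt r)-\tau_m\bigr\}\tx_{ik,m}.
\]
This is the gradient of a convex function, because $F$ is continuous and nondecreasing, and it vanishes at $\vz$. Let $\|\vu\|,\|\vv\|\le R$ and $L>0$. Separating the terms with $a_{ik}\le L\sqrt r$ from the rest gives
\[
\|\vmu_n(\vu)-\vmu_n(\vv)\|\le M\Bigl\{\|\vu-\vv\|\max_m\max_{|s|\le RL}f(b_{0m}+s)+\frac1L\Bigr\}\frac1n\sum_{i,k}a_{ik}^2 .
\]
So the $\vmu_n$ are equicontinuous on bounded sets. By the Arzel\`a--Ascoli theorem we may assume that $\vmu_n\to\vmu$ locally uniformly. The limit $\vmu$ is continuous and is again the gradient of a convex function.

By \eqref{sub} and \eqref{lin}, almost surely $\{\vZ+\vmu(\vu)\}^\T(\vU-\vu)\le0$ for all rational $\vu$, and then by continuity for all $\vu$. Take $\vu=\vU-s\vd$ with $\vd$ arbitrary, divide by $s$, and let $s\downarrow0$. This gives $\vmu(\vU)=-\vZ$. Thus $\vmu(\vU)$ and $\vE\vU$ both have law $N(\vz,\vV)$. By McCann's theorem and continuity,
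\begin{equation}\label{linear}
\vmu(\vu)=\vE\vu\qquad\text{for all }\vu .
\end{equation}

Fix $j\le p$ and write $x_{ik}^{(j)}$ for the $j$th coordinate of $\vx_{ik}$. Let $\nu_n$ be the measure that puts mass $(x_{ik}^{(j)})^2/n$ at $x_{ik}^{(j)}/\sqrt r$ for each $i,k$. Its total mass is bounded, so we may assume that $\nu_n\to\nu$ weakly on $[-\infty,\infty]$. The function $q=\sum_mq_m$ is continuous there, with $q(\pm\infty)=0$ and $q(0)>0$. Apply \eqref{linear} at $t$ times the $j$th coordinate vector, and compare $j$th coordinates using \eqref{mean} and (A.1). We obtain
\[
\int q(ts)\,\nu(ds)=E_{jj}=q(0)\,\nu([-\infty,\infty])\qquad\text{for all }t>0 .
\]
As $t\to\infty$, the left side tends to $q(0)\nu(\{0\})$ by dominated convergence. So $\nu$ is concentrated at $0$, and $\nu_n(|s|\ge\epsilon)\to0$ for every $\epsilon>0$. We do this for each $j\le p$. Considering the largest coordinate of $\vx\in\mathbb R^p$ shows that
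\[
\|\vx\|^2I\bigl(\|\vx\|>\epsilon\sqrt r\bigr)\le p\sum_{j=1}^p(x^{(j)})^2\,I\bigl(|x^{(j)}|>\epsilon\sqrt{r/p}\bigr),
\]
and (A.3) follows. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{Ai} Ai, M., Wang, F., Yu, J., Zhang, H. (2021). Optimal subsampling for large-scale quantile regression. \emph{Journal of Complexity} 62, 101512.

\bibitem{Bro} Brown, B.~M. (1985). Multiparameter linearization theorems. \emph{Journal of the Royal Statistical Society, Series B} 47, 323--331.

\bibitem{Bru} Brunel, V.-E. (2025). Asymptotics of constrained M-estimation under convexity. arXiv:2511.04612.

\bibitem{HP} Hjort, N.~L., Pollard, D. (1993). Asymptotics for minimisers of convex processes. Research report; arXiv:1107.3806.

\bibitem{JLM} Jin, J., Liu, S., Ma, T. (2023). Optimal subsampling algorithms for composite quantile regression in massive data. \emph{Statistics} 57.

\bibitem{Ju} Jure\v{c}kov\'a, J. (1977). Asymptotic relations of M-estimates and R-estimates in linear regression model. \emph{Annals of Statistics} 5, 464--472.

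\bibitem{Kn} Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. \emph{Annals of Statistics} 26, 755--770.

\bibitem{Mc} McCann, R.~J. (1995). Existence and uniqueness of monotone measure-preserving maps. \emph{Duke Mathematical Journal} 80, 309--323.

\bibitem{Mi} Minty, G.~J. (1962). Monotone (nonlinear) operators in Hilbert space. \emph{Duke Mathematical Journal} 29, 341--346.

\bibitem{Po} Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. \emph{Econometric Theory} 7, 186--199.

\bibitem{Ri} Ritov, Y. (1987). Tightness of monotone random fields. \emph{Journal of the Royal Statistical Society, Series B} 49, 331--333.

\bibitem{SW} Shao, Y., Wang, L. (2022). Optimal subsampling for composite quantile regression model in massive data. \emph{Statistical Papers} 63, 1139--1161.

\bibitem{vdV} van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

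\bibitem{WM} Wang, H., Ma, Y. (2021). Optimal subsampling for quantile regression in big data. \emph{Biometrika} 108, 99--112; arXiv:2001.10168.

\bibitem{WZM} Wang, H., Zhu, R., Ma, P. (2018). Optimal subsampling for large sample logistic regression. \emph{Journal of the American Statistical Association} 113, 829--844.

\bibitem{YLDL} Yuan, X., Li, Y., Dong, X., Liu, T. (2022). Optimal subsampling for composite quantile regression in big data. \emph{Statistical Papers} 63, 1649--1676.

\bibitem{YZW} Yuan, X., Zhou, S., Wang, Y. (2023). Optimal subsampling algorithm for composite quantile regression with distributed data. arXiv:2301.02448.

\bibitem{ZY} Zou, H., Yuan, M. (2008). Composite quantile regression and the oracle model selection theory. \emph{Annals of Statistics} 36, 1108--1126.

\end{thebibliography}

\end{document}
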